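# The Price of Large Step-Sizes: Tight Inefficiency Bounds and a Sharp Phase Transition in Polynomial Non-Atomic Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piliouras, Gemp, Liu and Marris showed that on two identical links with latency $x^p$, the time-averaged social cost of Multiplicative Weights Update (MWU) tends to $2^p$ times the optimum as the step-size grows. We determine how far this example can be pushed in non-atomic congestion games whose latencies are polynomials of degree at most $p$ with non-negative coefficients.

First, suppose that each population has at most $m$ strategies, or uses at most $m$ resources. For $p\ge2$ the worst ratio over all games and step-sizes is exactly $m^p$. The upper bound holds for any number of populations and for all mean-based learners, including those with linear regret. Second, the ratio $m^p$ is approached by attracting cycles at step-sizes where the Wardrop equilibrium is still stable. Finally, for a single population, fixed $p\ge2$ and $m\to\infty$, we locate a sharp transition where the product of step-size and optimal cost equals $(\ln m)/(p\,m^{p-1})$. Just below it, every interior MWU trajectory in every such game converges to the set of equilibria. Just above it, there is a game with a periodic trajectory of ratio $(1-o(1))m^p$.

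## 1. Introduction

Non-atomic congestion games have some of the strongest guarantees in algorithmic game theory. For latencies of degree $p$, the Price of Anarchy (PoA) is $\Theta(p/\ln p)$, and no network is worse than two parallel links [Roughgarden 2003]. No-regret learners inherit this bound [Blum et al. 2006].

Learners with a fixed step-size need not have vanishing regret. Piliouras et al. [2026, Theorem 12] analyze MWU on two links with latency $x^p$. The equilibrium loses stability at step-size $2^{p+1}/p$. Beyond that value, play settles on a cycle whose cost tends to $2^p$ times the optimum as the step-size tends to infinity.

This example leaves two questions open. Can other networks, or many interacting populations, do worse? And how small must the step-size be to rule such behavior out?

**Our Contributions.**

**The Exact Worst Case (Theorem 1):** If each population has at most $m$ strategies or uses at most $m$ resources, the worst ratio is exactly $m^p$ for $p\ge2$. The upper bound allows each population its own mean-based algorithm and step-size. In particular, for $p\ge 2$, no game with two strategies per population exceeds $2^p$. For $p=1$ we determine the worst ratio up to an additive $4/3$.

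**Inefficiency Without Instability (Theorem 2):** On $m$ identical links the equilibrium is stable up to step-size $2m^p/p$. Attracting cycles with ratio close to $m^p$ exist already at step-size $O(m\ln(mp))$. For fixed $m$, large $p$ and suitable step-sizes, they attract nearly all initial conditions while the equilibrium remains stable.

**A Sharp Phase Transition (Theorem 3):** For a single population, fixed $p\ge2$ and large $m$, we find the largest step-size that guarantees convergence of MWU in all games, including its leading constant. At that step-size the worst ratio jumps from at most the static PoA to $(1-o(1))m^p$.

## 2. Background

### Non-Atomic Congestion Games

There are finitely many resources $e$ and populations $i$. Population $i$ has mass $d_i>0$ and a finite set $S_i$ of strategies, each a non-empty set of resources. A state is a point $x\in\mathcal X=\prod_i\Delta(S_i)$. It induces loads, strategy costs and a social cost:
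$$x_e=\sum_i d_i\sum_{P\in S_i,\,P\ni e}x_P,\qquad c_P(x)=\sum_{e\in P}c_e(x_e),\qquad SC(x)=\sum_e x_ec_e(x_e).$$

The game has **degree $p$** if $c_e(u)=\sum_{k=0}^p a_{e,k}u^k$ with all $a_{e,k}\ge0$. It has **size at most $m$** if, for each $i$, either $|S_i|\le m$ or the strategies in $S_i$ together contain at most $m$ resources. Thus a network with $m$ edges has size at most $m$, however many paths it has. Throughout, $m\ge2$ and $p\ge1$ are integers.

We write $o$ for an optimal state and assume $\mathrm{OPT}=SC(o)>0$. A *Wardrop equilibrium* is a state in which each population uses only its cheapest strategies. The **inefficiency** of a trajectory is
$$\limsup_{T\to\infty}\ \frac1T\sum_{t<T}\frac{SC(x(t))}{\mathrm{OPT}}.$$

### Learning Dynamics

Let $y_P(t)=\sum_{\tau<t}c_P(x(\tau))$. Under MWU with step-size $\eta$, each population plays $x_P(t)\propto x_P(0)e^{-\eta y_P(t)}$, starting from an interior $x(0)$. The following is a form of the notion introduced by Braverman et al. [2018].

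**Definition 1.** A trajectory is *mean-based* if, for every population $i$,
$$\sum_{P\in S_i}x_P(t)y_P(t)-\min_{P\in S_i}y_P(t)=o(t).$$

Follow-the-Regularized-Leader (FTRL) minimizes $\eta_t\langle y(t),x\rangle+h(x)$ over the simplex. For it, the expression above is at most $(\sup h-\inf h)/\eta_t$. So FTRL is mean-based whenever $h$ is bounded and $t\eta_t\to\infty$. This covers MWU at every fixed step-size. Follow-the-leader is also mean-based.

## 3. The Exact Price of Learning at Arbitrary Step-Sizes

**Theorem 1 (Topology-Independent Inefficiency).** *Consider games of degree $p$ and size at most $m$.*

1. *If $p\ge2$, every mean-based trajectory has inefficiency at most $m^p$. The supremum for MWU, over games, step-sizes and interior initial conditions, equals $m^p$.*
2. *If $p=1$, every mean-based trajectory has inefficiency at most $4m/3$. The supremum for MWU is at least $\max\{m,\,4(m-1)/3\}$.*

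The proof is in Appendix A. Mean-based learning equalizes the *average* costs of the strategies in use. The realized cost is larger because agents use a resource exactly when it is expensive. We bound this correlation by a smoothness inequality that tracks the peak load of each resource along with its average and optimal loads. Time averages are not assumed to converge.

**Remark 1 (Lazy versus Greedy Projection).** Theorem 1 covers FTRL with the Euclidean regularizer, but it fails for Projected Gradient Descent. Take a unit mass on two links with latencies $Ku$ and $1$, so that $\mathrm{OPT}\le1$. The flow on the first link follows $u\mapsto\Pi_{[0,1]}\big(u-\frac\eta2(Ku-1)\big)$. For $0<\eta\le1$ and $K>4/\eta$ this map has the cycle $\{0,\eta/2\}$. Its inefficiency is at least $K\eta^2/8$, which is unbounded in $K$.

## 4. Inefficiency Without Instability

Let $\Gamma_{m,p}$ be the game with one population of unit mass and $m$ parallel links of latency $u^p$. The uniform state is both its equilibrium and its optimum, and $\mathrm{OPT}=m^{-p}$. For $m=2$ this is the game of Piliouras et al., and $\eta$ is their effective step-size $a$.

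**Theorem 2 (Herding Cycles).** *Consider MWU in $\Gamma_{m,p}$.*

1. *The equilibrium is linearly stable if $\eta<2m^p/p$.*
2. *If $\eta\ge1$ and $\eta\ge m(1+\ln(2p\eta))$, there is a linearly stable interior orbit of period $m$ with inefficiency at least $(1-1/\eta)m^p$.*
3. *Fix $m$ and $b\in(\frac1m,\frac1{m-1})$, and set $\eta=b^{-p}$. The equilibrium is linearly stable for all large $p$. Yet as $p\to\infty$, the fraction of the simplex, by volume, that is attracted to orbits as in (2) is at least $1-(mb-1)^{m-1}-o(1)$.*

Along these cycles almost the whole population takes one link per day, and it visits the links in turn. The proof is in Appendix B.

For example, take ten links with quartic latencies. The equilibrium is stable for all $\eta<5000$. At $\eta=75$ there is already an attracting cycle that costs more than $9800$ times the optimum. For two links, such cycles exist at $\eta=(2+o(1))\ln p$, far below the bifurcation at $2^{p+1}/p$.

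## 5. A Sharp Phase Transition in the Step-Size

By Theorem 2, local stability does not identify the safe step-sizes. We now find them for a single population of unit mass. We measure the step-size by
$$\gamma=\eta\cdot\mathrm{OPT},$$
which does not depend on the unit of cost. We say that MWU *converges globally* if every interior trajectory approaches the set of Wardrop equilibria. Its inefficiency is then at most the static PoA.

**Theorem 3 (All-or-Nothing Transition).** *Consider single-population games of unit mass, degree $p$ and size at most $m$.*

1. *MWU converges globally whenever $\gamma<1\big/\big(2(p+1)^2\max\{p+1,m^{p-1}\}\big)$.*

*Now fix $p\ge2$ and $\varepsilon\in(0,1)$, let $m$ be sufficiently large in terms of $p$ and $\varepsilon$, and put*
$$\gamma^*=\frac{\ln m}{p\,m^{p-1}}.$$

2. *If $\gamma\le(1-\varepsilon)\gamma^*$, MWU converges globally in every such game.*
3. *If $\gamma\ge(1+\varepsilon)\gamma^*$, MWU in $\Gamma_{m,p}$ has an interior periodic orbit with inefficiency at least $(1-\varepsilon)m^p$. If $\gamma\ge(1+\varepsilon)p\gamma^*$, this orbit can be taken linearly stable.*

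The convergence conditions do not involve the largest possible latency, which can exceed $\mathrm{OPT}$ by an arbitrary factor. Piliouras et al. [2026, Section 8] note that regret-based guarantees call for an effective step-size of order $m^{-p}$. For fixed $p\ge2$, convergence tolerates a value of $\gamma$ that is larger by a factor of order $m\ln m$, and no more.

**Remark 2 (The Origin of the Logarithm).** In a herding cycle, a link is penalized by about $\eta$ once every $m$ days. Its share therefore grows by a factor of about $e^{\eta/m}$ per day. Congestion starts to resist this growth at a share of about $\eta^{-1/p}$, and the link must jump from there to a share near $1$ in one day. This requires $\eta/m\gtrsim(\ln\eta)/p$, which is $\gamma\gtrsim\gamma^*$. Appendix C proves that no choice of strategies or coefficients avoids this obstacle.

## 6. Related Work

### 6.1 Fixed Step-Sizes in Congestion Games

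Palaiopanos et al. [2017] found cycles and chaos for MWU in atomic congestion games. Chotibut et al. [2020] did so for non-atomic games. They observed that time-averaged link costs equalize, and they obtained the ratio $2$ on two linear links. Bielawski et al. [2021] extended the chaos results to FTRL, and Bielawski et al. [2026] describe long-run averages in two-strategy games through invariant measures. The closest result to ours is the lower bound $2^p$ of Piliouras et al. [2026]. We know of no earlier matching upper bound for general games. Herding on outdated information is a familiar effect in load balancing [Mitzenmacher 2000].

### 6.2 Smoothness and Approximate Equilibria

Our upper bound follows the pattern of smoothness proofs [Roughgarden 2015]. Follow-the-leader loses at most a factor $m$ against the best of $m$ actions, up to an additive constant [Blum and Mansour 2007]. Equilibria that are approximate within a large factor $m$ have PoA $m^{p+1}$ [Christodoulou et al. 2011]. Combining these two arguments leads to $m^{p+1}$. Reaching $m^p$ requires the further fact that average costs are equal across the strategies in use.

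The rescaling in Lemma 1 is a fluid limit of the kind used in queueing theory [Dai 1995]. The Jensen step in Lemma 5 comes from the analysis of iterative scaling and multiplicative updates [Darroch and Ratcliff 1972; Lee and Seung 2001].

## 7. Conclusion

For polynomial latencies of degree $p\ge2$ with non-negative coefficients, we have established three facts.

1. **Extent:** Mean-based learning loses at most a factor $m^p$ in games of size $m$, and this is tight.
2. **Coexistence:** Almost all of this loss can occur on an attractor while the equilibrium is stable.
3. **Onset:** For one population using MWU, fixed $p$ and large $m$, the worst-case loss appears abruptly at $\gamma^*$.

Three questions remain open: the exact constant for $p=1$, the threshold for several populations, and the point between $\gamma^*$ and $p\gamma^*$ at which non-convergence first affects a set of positive measure.

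## References

- J. Bielawski, T. Chotibut, F. Falniowski, G. Kosiorowski, M. Misiurewicz, G. Piliouras. 2021. Follow-the-regularized-leader routes to chaos in routing games. *ICML*.
- J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. 2026. Natural invariant measures for chaotic game dynamics: Finding order in chaos. arXiv:2607.21805.
- A. Blum, E. Even-Dar, K. Ligett. 2006. Routing without regret. *PODC*.
- A. Blum, Y. Mansour. 2007. Learning, regret minimization, and equilibria. In *Algorithmic Game Theory*, Chapter 4.
- M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. 2018. Selling to a no-regret buyer. *EC*.
- T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. 2020. The route to chaos in routing games. *NeurIPS*.
- G. Christodoulou, E. Koutsoupias, P. Spirakis. 2011. On the performance of approximate equilibria in congestion games. *Algorithmica* 61.
- J. G. Dai. 1995. On positive Harris recurrence of multiclass queueing networks. *Annals of Applied Probability* 5.
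- J. Darroch, D. Ratcliff. 1972. Generalized iterative scaling for log-linear models. *Annals of Mathematical Statistics* 43.
- D. Lee, H. S. Seung. 2001. Algorithms for non-negative matrix factorization. *NIPS* 13.
- M. Mitzenmacher. 2000. How useful is old information? *IEEE Transactions on Parallel and Distributed Systems* 11.
- G. Palaiopanos, I. Panageas, G. Piliouras. 2017. Multiplicative weights update with constant step-size in congestion games. *NIPS*.
- G. Piliouras, I. Gemp, S. Liu, L. Marris. 2026. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752.
- T. Roughgarden. 2003. The price of anarchy is independent of the network topology. *JCSS* 67.
- T. Roughgarden. 2015. Intrinsic robustness of the price of anarchy. *JACM* 62.

## A. Proofs of Claims in Section 3

### A.1 Local Time Averages

The strategies in use may keep changing over long horizons. We therefore average locally in rescaled time.

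**Lemma 1.** *Let $x(t)$ be mean-based and let $T_n\to\infty$. After passing to a subsequence, there are probability measures $(\mu_s)_{s\in[0,1]}$ on $\mathcal X$, with expectations $\mathbb E_s$, such that*
$$\frac1{T_n}\sum_{t<sT_n}\varphi(x(t))\to\int_0^s\mathbb E_r\varphi\,dr\tag{1}$$
*for all $s$ and all continuous $\varphi$. Define*
$$Y_P(s)=\int_0^s\mathbb E_rc_P\,dr,\qquad Z_i=\min_{P\in S_i}Y_P,\qquad \lambda_i=Z_i',\qquad U_i(s)=\{P\in S_i:Y_P(s)=Z_i(s)\}.$$
*Then for almost every $s$ and every $i$:*

- *$\mu_s$-almost surely, population $i$ uses only strategies in $U_i(s)$;*
- *$\mathbb E_sc_P=\lambda_i(s)$ for all $P\in U_i(s)$.*

*Proof.* Take a weak limit of the uniform measures on $\{(t/T_n,x(t)):t<T_n\}$. Its first marginal is Lebesgue measure, so it disintegrates as $ds\otimes\mu_s$. This gives (1).

Costs are bounded, so the convergence in (1) for $\varphi=c_P$ is uniform in $s$. Consider the continuous non-negative function
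$$(s,x)\mapsto\sum_{P\in S_i}x_P\,(Y_P(s)-Z_i(s)).$$
By Definition 1, its integrals against the uniform measures tend to zero. So it vanishes almost everywhere for the limit measure, which is the first claim.

For almost every $s$, all the Lipschitz functions $Y_P$ and $Z_i$ are differentiable and $Y_P'(s)=\mathbb E_sc_P$. If $P\in U_i(s)$, the non-negative function $Y_P-Z_i$ vanishes at $s$, so its derivative vanishes too. This is the second claim. ∎

Fix such an $s$ and write
$$\bar c_e=\mathbb E_sc_e(x_e),\qquad \Lambda(s)=\sum_id_i\lambda_i(s),\qquad A(s)=\sum_eo_e\bar c_e.$$
Let $E_i$ be the union of the strategies in $U_i(s)$, and let $M_e=\sum_{i:\,e\in E_i}d_i$. Then $x_e\le M_e$ almost surely.

**Lemma 2.** *In a game of size at most $m$:*

- *(a) $\sum_e\bar c_ex_e=\Lambda(s)$ for $\mu_s$-almost every $x$;*
- *(b) $\sum_eM_e\bar c_e\le m\Lambda(s)$;*
- *(c) $\sum_e(M_e-o_e)_+\,\bar c_e\le(m-1)\Lambda(s)$;*
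- *(d) $\int_0^1A\ge\int_0^1\Lambda$.*

*Proof.* Every $P\in U_i(s)$ satisfies $\sum_{e\in P}\bar c_e=\lambda_i$. This gives (a). It also gives $\bar c_e\le\lambda_i$ on $E_i$, and therefore
$$\sum_{e\in E_i}\bar c_e\le\min\{|S_i|,|E_i|\}\,\lambda_i\le m\lambda_i.$$
This proves (b).

For (c), let $o_{i,e}=\sum_{P\in S_i,\,P\ni e}o_P\in[0,1]$. We have $(M_e-o_e)_+\le\sum_{i:\,e\in E_i}d_i(1-o_{i,e})$, so it suffices to show
$$\sum_{e\in E_i}(1-o_{i,e})\bar c_e\le(m-1)\lambda_i.$$
If $|S_i|\le m$, the left side is at most $\sum_{P\in U_i(s)}(1-o_P)\lambda_i\le(m-1)\lambda_i$. Otherwise at most $m$ resources are available to population $i$. The numbers $o_{i,e}$ sum to at least $1$ over these resources, so $\sum_{e\in E_i}(1-o_{i,e})\le m-1$. Now use $\bar c_e\le\lambda_i$.

Finally, $\int_0^1A=\sum_id_i\sum_{P\in S_i}o_PY_P(1)\ge\sum_id_iZ_i(1)=\int_0^1\Lambda$. ∎

### A.2 Proof of Theorem 1

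**Lemma 3 (Smoothness with Peak Loads).** *Let $m,p\ge2$ and $\alpha=m+p(m-1)$. For every random variable $X\in[0,M]$, real $o\ge0$ and integer $0\le k\le p$,*
$$\mathbb EX^{k+1}+\mathbb EX^k\cdot\big[\alpha o-m\,\mathbb EX-p(M-o)_+\big]\le m^po^{k+1}.$$

*Proof.* We have $\alpha\le m^p$, because $m^p-m\ge m(p-1)(m-1)\ge p(m-1)$. For $k=0$ the left side is at most $\alpha o$, and the claim follows.

Let $k\ge1$. The case $M=0$ is trivial, so by homogeneity assume $M=1$. Put $\nu=\mathbb EX$ and
$$B=1+\alpha o-m\nu-p(1-o)_+.$$
Since $\mathbb EX^{k+1}\le\mathbb EX^k\le\nu$, it suffices to bound $\nu B$ when $B>0$.

If $o\ge1$, then $\nu B\le\nu\alpha o+(1-\nu)\le\alpha o\le m^po^{k+1}$.

If $o\le1$, then $B=2w-m\nu$, where $w=1+\frac{p+1}2(mo-1)$. Here $w>0$ because $B>0$, and Bernoulli's inequality gives $w\le(mo)^{(p+1)/2}$. Therefore
$$\nu B=\frac{m\nu\,(2w-m\nu)}m\le\frac{w^2}m\le m^po^{p+1}\le m^po^{k+1}.\qquad∎$$

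*Step 1: The Upper Bound for $p\ge2$.* Choose $T_n$ attaining the limsup in the definition of inefficiency, and apply Lemma 1. For each resource, apply Lemma 3 with $X=x_e$, $M=M_e$ and $o=o_e$. Multiplying by $a_{e,k}$ and summing over $e$ and $k$ gives
$$\mathbb E_sSC+\alpha A(s)-m\sum_e\bar c_e\,\mathbb E_sx_e-p\sum_e(M_e-o_e)_+\bar c_e\le m^p\,\mathrm{OPT}.$$
By Lemma 2(a) and (c),
$$\mathbb E_sSC+\alpha\,(A(s)-\Lambda(s))\le m^p\,\mathrm{OPT}.$$
Integrate over $s$, and use Lemma 2(d) and (1).

*Step 2: The Upper Bound for $p=1$.* Now $\bar c_e=c_e(\nu_e)$, where $\nu_e=\mathbb E_sx_e$. The inequality $o_e\nu_e\le o_e^2+\nu_e^2/4$ and Lemma 2(a) give $A\le\mathrm{OPT}+\Lambda/4$. So $\int\Lambda\le\frac43\mathrm{OPT}$ by (d). By (b), $\mathbb E_sSC\le\sum_eM_e\bar c_e\le m\Lambda(s)$, and the bound follows.

*Step 3: The Lower Bounds.* Theorem 2(2) with $\eta\to\infty$ gives $m^p$ for every $p\ge1$. It remains to obtain $4(m-1)/3$ for $p=1$ and $m\ge3$.

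Add to $\Gamma_{m-1,1}$ a link of constant latency $(1+\varepsilon)/(m-1)$. The cycle of Theorem 2(2) lies in the invariant face where this link is empty. Over one period, each original link accumulates cost $1$ and the new link accumulates $1+\varepsilon$. The multiplier transverse to the face is thus $e^{-\eta\varepsilon}<1$, and the cycle attracts interior points.

Its social cost is at least $1-1/\eta$. Sending half of the flow to the new link shows that $\mathrm{OPT}\le(\frac34+\frac\varepsilon2)/(m-1)$. Let $\eta\to\infty$ and $\varepsilon\to0$. ∎

## B. Proofs of Claims in Section 4

Write $x_j\propto e^{-z_j}$, with scores $z$ defined up to a common constant. In $\Gamma_{m,p}$, MWU is the map $f_j(z)=z_j+\eta x_j^p$. Its Jacobian is
$$\frac{\partial f_j}{\partial z_l}=\delta_{jl}+\eta p\,x_j^p\,(x_l-\delta_{jl}).\tag{2}$$
Let $\tilde f=(f_2,\dots,f_m,f_1)$ be the same map followed by a cyclic relabeling of the links.

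**Lemma 4.** *Let $\eta\ge1$ and $G=\ln(2p\eta)$. Suppose that the $m$ cyclic gaps*
$$z_2-z_1,\quad\dots,\quad z_m-z_{m-1},\quad z_1+\eta-z_m$$
*are all at least $G+1$. Then the trajectory converges to a linearly stable interior orbit of period $m$ on which $SC\ge1-1/\eta$.*

*Proof.* *Step 1: An Averaging Region.* Let $\Omega$ be the convex set where $z_{j+1}-z_j\ge G$ for all $j<m$. On $\Omega$ we have $x_1\ge1-e^{-G}$, and so $x_j\le e^{-G}$ for $j\ge2$. Hence
$$\eta x_1^p\ge\eta-\tfrac12,\qquad \eta x_j^p\le\tfrac12\ \ (j\ge2),\qquad \eta p\,x_j^p(1-x_j)\le\tfrac12\ \ (\text{all }j).$$
By (2), the Jacobian of $\tilde f$ on $\Omega$ is a stochastic matrix with positive entries.

*Step 2: Invariance.* Let $z^t=\tilde f^{\,t}(z)$ and $v^t=z^{t+1}-z^t$. We show by induction that $z^t\in\Omega$ and $\min_jv^t_j\ge G+\frac12$. For $t=0$ this follows from the hypothesis and Step 1.

Given the claim at $t$, for $j<m$ we have
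$$z^{t+1}_{j+1}-z^{t+1}_j=v^t_{j+1}-\eta\,x_{j+1}(z^t)^p\ge G.\tag{3}$$
So $z^{t+1}\in\Omega$. Averaging the Jacobian along the segment from $z^t$ to $z^{t+1}$ gives $v^{t+1}=W_tv^t$ with $W_t$ stochastic. Hence $\min_jv^t_j$ does not decrease and $\max_jv^t_j$ does not increase.

*Step 3: Convergence.* By (3) the gaps are also bounded above, so the entries of $W_t$ are uniformly positive. Hence $\max_jv^t_j-\min_jv^t_j$ decays geometrically. Modulo constants, $z^t$ converges to a fixed point of $\tilde f$ in $\Omega$.

At that point MWU permutes $m$ distinct flows cyclically, so the orbit has period $m$. A positive stochastic matrix is a strict contraction modulo constants, which gives linear stability. Finally, $SC\ge x_1^{p+1}\ge1-(p+1)e^{-G}\ge1-1/\eta$. ∎

### B.1 Proof of Theorem 2

*Part 1.* At the uniform state, (2) acts modulo constants as multiplication by $1-\eta pm^{-p}$.

*Part 2.* Apply Lemma 4 with all cyclic gaps equal to $\eta/m$.

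*Part 3.* Since $bm>1$, we have $\eta pm^{-p}\to0$, so the equilibrium is stable for large $p$.

Fix an interior $x(0)$ with $\max_jx_j(0)>b$, and define an elimination process starting from $I_0=\{1,\dots,m\}$. At step $t$, the *share* of $j\in I_t$ is $x_j(0)/\sum_{l\in I_t}x_l(0)$. Remove all links whose share exceeds $b$ to obtain $I_{t+1}$. Some link is removed at every step, because $b<1/(m-1)$. So $I_{t^*}$ is empty for some $t^*\le m$.

Let $\xi_j$ be the share of link $j$ when it is removed. Outside a null set of initial conditions, no share equals $b$ and the $\xi_j$ are distinct. Assume this, and take $z_j(0)=-\ln x_j(0)$.

We claim that for each $t\le t^*$, as $p\to\infty$:

- if $j\in I_t$, then $z_j(t)\to z_j(0)$;
- if $j\notin I_t$, then $z_j(t)^{1/p}\to\xi_j/b>1$ and $z_j(t)\le\eta+O(1)$.

Suppose this holds at some $t<t^*$. Then $x_j(t)$ tends to the share of $j$ if $j\in I_t$, and to $0$ otherwise. The score increment is $(x_j(t)/b)^p\le\eta$. It tends to zero unless $j$ is removed at step $t$, in which case its $p$-th root tends to $\xi_j/b$. This proves the claim by induction.

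At time $t^*$, order the links by $\xi_j$. The scores have distinct exponential growth rates in $p$, and $z_1+\eta-z_m\ge z_1-O(1)$. So all cyclic gaps grow exponentially, whereas $G=O(p)$. Lemma 4 therefore applies for all large $p$.

The excluded set $\{\max_jx_j\le b\}$ is the simplex $\{b-x_j\ge0,\ \sum_j(b-x_j)=mb-1\}$. Its relative volume is $(mb-1)^{m-1}$, and Fatou's lemma completes the proof. ∎

## C. Proofs of Claims in Section 5

### C.1 One Cheap Day Forces Convergence

For the convergence statements, multiply all latencies by $\eta$. Then the step-size is $1$ and $\mathrm{OPT}=\gamma$. MWU becomes the continuous map of the simplex given by
$$F(x)_P=x_P\,e^{g(x)-c_P(x)},\qquad g(x)=-\ln\sum_Px_Pe^{-c_P(x)}.$$
By Jensen's inequality, $0\le g\le SC$. The convex potential $\Phi(x)=\sum_e\int_0^{x_e}c_e$ satisfies $\Phi\le SC\le(p+1)\Phi$. Put $\delta=1/(2(p+1)^2)$.

**Lemma 5.**

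- *(a) $SC(F(x))\le g(x)\,e^{p\,g(x)}$ for every $x$.*
- *(b) If $g(x)\le1/(p+1)$ and $F(x)\ne x$, then $\Phi(F(x))<\Phi(x)$.*
- *(c) An interior trajectory with $g(x(t))\le\delta$ for some $t$ approaches the set of Wardrop equilibria.*

*Proof.* Write $x'=F(x)$, $g=g(x)$ and $q=p+1$.

(a) No load grows by a factor larger than $e^g$, so $c_P(x')\le e^{pg}c_P(x)$. Moreover, $g-\sum_Px'_Pc_P(x)=\mathrm{KL}(x'\|x)\ge0$. Together these give the claim.

(b) We have $g>0$, since otherwise $x'=x$. Let $w_P=g-c_P(x)$. For each resource, Jensen's inequality gives
$$(x'_e)^{k+1}\le x_e^k\sum_{P\ni e}x_Pe^{(k+1)w_P}.$$
The function $r\mapsto(e^{rw}-1)/r$ is non-decreasing for $r>0$. Hence
$$\Phi(x')-\Phi(x)\le\sum_Px_P\,c_P(x)\,\frac{e^{qw_P}-1}q.$$
Since $\sum_Px_P(e^{w_P}-1)=0$, it suffices to prove that for $w\le g$,
$$(g-w)\,\frac{e^{qw}-1}q\le g\,(e^w-1),$$
with strict inequality when $w\ne0$. This is clear for $w=g$. For $w<g$ we have $qw<1$, and so $e^{qw}\le1/(1-qw)$. The left side is then at most
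$$\frac{(g-w)w}{1-qw}=gw-\frac{(1-qg)w^2}{1-qw}\le gw.$$
Finally, $w<e^w-1$ for $w\ne0$.

(c) By (a), $\Phi(x(t+1))\le\delta e^{p\delta}\le q^{-2}$. On the compact set $\{\Phi\le q^{-2}\}$ we have $g\le1/q$. By (b), this set is forward invariant and every limit point of the trajectory is fixed by $F$. Consecutive states thus become arbitrarily close, so the set of limit points is connected.

A fixed point minimizes $\Phi$ on the face spanned by its support. Each term of $\Phi$ is either linear or strictly convex in its load, so all minimizers on a face have the same resource costs. Fixed points therefore have only finitely many cost vectors. By connectedness, the cost vector converges along the trajectory.

Since $x(0)$ is interior, every strategy whose limiting cost is not minimal loses all its flow. So all limit points are Wardrop equilibria. ∎

### C.2 Proof of Theorem 3

*Step 1: A Stationary Measure.* Suppose that some interior trajectory does not approach the equilibria. By Lemma 5(c), $g(x(t))>\delta$ for all $t$. Apply Lemma 1. Telescoping gives
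$$\sum_{\tau<t}g(x(\tau))=-\ln\sum_Px_P(0)e^{-y_P(t)}=\min_Py_P(t)+O(1).$$
By (1), $\Lambda(s)=\mathbb E_sg\ge\delta$ for almost every $s$.

Next apply (1) to $\varphi\circ F-\varphi$, for $\varphi$ in a countable dense set of continuous functions. The sums telescope, so almost every $\mu_s$ is $F$-invariant.

By Lemma 2(d), we can fix an $s$ that has all these properties and satisfies $A(s)\ge\Lambda(s)$. Drop $s$ from the notation, write $\lambda=\Lambda(s)$, and let $E_1$ be the set of resources defined before Lemma 2. We have
$$A\ge\lambda=\mathbb Eg\ge\delta,\qquad\sum_{e\in E_1}\bar c_e\le m\lambda,\qquad\sum_e\bar c_ex_e=\lambda\ \text{ almost surely}.\tag{4}$$
Resources outside $E_1$ almost surely carry no load.

*Step 2: Proof of Part 1.* Let $u_e=(\mathbb Ex_e^p)^{1/p}$, so that $\bar c_e\le c_e(u_e)$. Let $R=m^{1-1/p}$. Hölder's inequality and (4) give
$$\sum_eu_e\bar c_e\le\Big(\sum_{e\in E_1}\bar c_e\Big)^{1-1/p}\Big(\sum_e\bar c_e\,\mathbb Ex_e^p\Big)^{1/p}\le R\lambda.$$

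Put $\beta=p/((p+1)R)$ and $\rho=\max\{1,R^p/(p+1)\}$. On $v\ge0$, the function $(1-\beta v)v^p$ is maximized at $v=R$. Considering $v\le1$ and $v\ge1$ separately, we get $(1-\beta v)v^k\le\rho$ for all $0\le k\le p$. Hence
$$(o_e-\beta u_e)\,\bar c_e\le\rho\,o_ec_e(o_e).$$
Summing over $e$ gives $\lambda/(p+1)\le A-\beta R\lambda\le\rho\gamma$. Thus $\delta\le\lambda\le\max\{p+1,m^{p-1}\}\,\gamma$, contrary to the hypothesis of Part 1.

*Step 3: A Refined Hölder Inequality.* Now assume the hypothesis of Part 2, that is,
$$\kappa:=\gamma m^{p-1}\le(1-\varepsilon)\frac{\ln m}p.$$
We will show that $A<\lambda$, contradicting (4). Below, $o(\cdot)$ refers to $m\to\infty$, with a rate that depends only on $p$ and $\varepsilon$. We use $\lambda\ge\delta$ throughout.

Fix a degree $k\ge1$ and an event $B_e$ for each resource. Put
$$h_e=\mathbb E[x_e^k\mathbf 1_{B_e}],\qquad w_e=a_{e,k}h_e\le\bar c_e.$$
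The corresponding part of $A$ is $A'=\sum_eo_ew_e$. Since $(o_ew_e)^{k+1}=(a_{e,k}o_e^{k+1})\cdot w_e^{k-1}\cdot(w_eh_e)$, Hölder's inequality gives
$$(A')^{k+1}\le\gamma\,\Big(\sum_ew_e\Big)^{k-1}\sum_ew_eh_e.\tag{5}$$
By (4), the two sums satisfy
$$\sum_ew_e\le m\lambda,\qquad\sum_ew_eh_e\le\mathbb E\sum_e\bar c_ex_e^k\mathbf 1_{B_e}\le\lambda\;\mathbb E\max_e\big(x_e^{k-1}\mathbf 1_{B_e}\big).\tag{6}$$

The constant terms of the latencies contribute at most $\gamma=o(\lambda)$ to $A$. For $1\le k<p$, take each $B_e$ to be the whole space. Then (5) and (6) give $(A'/\lambda)^{k+1}\le\gamma m^{k-1}/\lambda\le\kappa/(m\delta)$. So all degrees below $p$ together contribute $o(\lambda)$.

*Step 4: Proof of Part 2.* It remains to treat degree $p$. Define
$$K=\Big(1-\frac\varepsilon2\Big)\frac{\ln m}p,\qquad H=\{x:SC(x)>Km^{1-\varepsilon/2}\},\qquad\theta=m^{-\varepsilon/4}.$$
Since $Km^{1-\varepsilon/2}=Ke^{pK}$, Lemma 5(a) gives $F^{-1}(H)\subseteq\{g>K\}$. By invariance and Markov's inequality,
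$$\mu(H)\le\lambda/K.$$
For each resource, the following three events cover the state space.

- **Light load,** $B_e=\{x_e\le\theta\}$. By (5) and (6),
$$(A'/\lambda)^{p+1}\le\kappa\,\theta^{p-1}/\lambda=o(1).$$

- **Heavy load outside $H$,** $B_e=\{x_e>\theta\}\setminus H$. Here $\sum_ew_e\le\theta^{-1}\,\mathbb E[SC\cdot\mathbf 1_{H^c}]\le Km\theta$. So
$$(A'/\lambda)^{p+1}\le\kappa\,(K\theta)^{p-1}/\lambda^p=o(1).$$

- **States in $H$,** $B_e=H$. Here $\sum_ew_eh_e\le\lambda\mu(H)\le\lambda^2/K$. So
$$(A'/\lambda)^{p+1}\le\frac\kappa K\le\frac{1-\varepsilon}{1-\varepsilon/2}.$$

Adding all contributions gives
$$\frac A\lambda\le\Big(\frac{1-\varepsilon}{1-\varepsilon/2}\Big)^{1/(p+1)}+o(1).$$
The right side is less than $1$ for large $m$, which is the required contradiction.

*Step 5: Proof of Part 3.* Return to the notation of Appendix B, and put
$$\ell=\eta/m=\gamma m^{p-1}\ge(1+\varepsilon)\frac{\ln m}p.$$
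For $D\in[\ell-1,\ell]^{m-1}$, take scores with gaps $z_{j+1}-z_j=D_j$. Then $x_1\ge1-e^{1-\ell}$. Define
$$\sigma(D)=\ell\sum_jx_j^p,\qquad\Psi_j(D)=\sigma(D)-\eta x_{j+1}^p\quad(j<m).$$
These satisfy
$$\ell-p\ell e^{1-\ell}-m\ell e^{p(1-\ell)}\le\Psi_j(D)\le\ell.$$
Since $m\le e^{p\ell/(1+\varepsilon)}$, both error terms tend to zero as $m\to\infty$, uniformly in the allowed $\ell$. So for large $m$, $\Psi$ maps the box into itself. By Brouwer's theorem it has a fixed point.

At that point $\tilde f_j(z)=z_j+\sigma$ for $j<m$. The same holds for $j=m$, because $\sum_j(\tilde f_j(z)-z_j)=m\sigma$. Hence MWU permutes the flows cyclically. This periodic orbit has inefficiency at least
$$(1-e^{1-\ell})^{p+1}m^p\ge(1-\varepsilon)m^p.$$

Finally, if $\gamma\ge(1+\varepsilon)p\gamma^*$, then $\eta\ge(1+\varepsilon)m\ln m$. For large $m$ this implies the hypothesis of Theorem 2(2), which supplies a linearly stable orbit with inefficiency at least $(1-\varepsilon)m^p$. ∎
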